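# Necessary and Sufficient Conditions for the Strong and Complete Pointwise Convergence of Nearest Neighbor Regression Estimates with Monotone Weights

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a random vector $(X,Y)$ in $R^d\times R$ with $E|Y|<\infty$. Write $\mu$ for the distribution of $X$ and $m(x)=E(Y|X=x)$. For fixed $x$, let $R_{ni}$ be the rank of the Euclidean distance $\|X_i-x\|$ among the first $n$ distances, ties going to the smaller index. The *nearest neighbor estimate* with probability vector $(v_{n1},\ldots,v_{nn})$ is

$$m_n(x)=\sum_{i=1}^n v_{n,R_{ni}}Y_i. \tag{1}$$

We put $v_{nk}=0$ for $k>n$, and call the weights *monotone* if $v_{n1}\ge\cdots\ge v_{nn}$ for each $n$.

Let $\mathscr A_p$, $1\le p<\infty$, be the class of all $(X,Y)$, in any dimension, with $E|Y|^p<\infty$. Let $\mathscr A_e$ be the class with $Ee^{s|Y|}<\infty$ for some $s>0$, and $\mathscr A_\infty$ the class with $Y$ bounded. None of these classes restricts $\mu$.

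**Definition.** The estimate is *spc* (strongly pointwise consistent) on a class if, for each member of the class and almost all $x(\mu)$, $m_n(x)\to m(x)$ almost surely. It is *cpc* (completely pointwise consistent) if, for each member and almost all $x(\mu)$, $\sum_nP(|m_n(x)-m(x)|>\varepsilon)<\infty$ for all $\varepsilon>0$.

Devroye (1982) studied these properties on $\mathscr A_\infty$. His Theorem 3 relates spc to the condition $\max_iv_{ni}\log\log n\to0$. Both directions need side conditions on the tail of the weight vector and on its variation with $n$, and the sufficiency also needs monotone weights. Walk (2008) proved that the $k_n$-nearest neighbor estimate is spc on $\mathscr A_1$ for regular sequences of the type $n^\beta$.

For monotone weights that depend on $n$ in an arbitrary way, we characterize spc and cpc on $\mathscr A_\infty$, on $\mathscr A_e$, and on every $\mathscr A_p$ with $p>1$. The conditions remain necessary without monotonicity. On $\mathscr A_1$, the criterion for spc is exact for two large families of monotone weights, one of which contains all $k_n$-nearest neighbor estimates. An example in the plane shows that it is not sufficient on $\mathscr A_1$ for all monotone weights.

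For instance, if $k_n$ is nondecreasing and $k_n/n\to0$, then the $k_n$-nearest neighbor estimate is spc on $\mathscr A_p$, $1<p<\infty$, exactly when $\liminf k_n/(\log n)^{1/(p-1)}>0$. It is spc on $\mathscr A_1$ exactly when $k_{cn}\ge2k_n$ for some integer $c$ and all $n$.

Section 2 collects the lemmas. Section 3 contains the theorems, their proofs, and a comparison with earlier work.

## 2. Lemmas

The set $B_j=\{n:2^j\le n<2^{j+1}\}$, $j\ge0$, is called a *block*. For numbers $a_n\ge0$ and $y\ge0$, put

$$\sum\nolimits^*a_n=\sum_{j\ge0}\max_{n\in B_j}a_n,\qquad r_n(y)=\#\{i:yv_{ni}\ge1\}.$$

Let $F_x$ be the distribution function of $\|X-x\|$, and let

$$u_x(z,\theta)=(1-\theta)F_x(\|z-x\|-)+\theta F_x(\|z-x\|).$$

Denote by $\chi_t(x,z)$ the Lebesgue measure of $\{\theta\in[0,1]:u_x(z,\theta)\le t\}$. The probability integral transform gives $E\chi_t(x,X)=\min(t,1)$, so $\chi_t(x,\cdot)$ acts as the indicator of a ball of mass $t$. For a nonnegative function $Z$ of $(X,Y)$, define

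$$A_tZ(x)=t^{-1}E(Z\chi_t(x,X)),\qquad Z^*(x)=\sup_{t>0}A_tZ(x). \tag{2}$$

**Lemma 1.** *(Averages over balls.) There is a constant $\gamma=\gamma(d)$ such that*

(i) $\int A_tZ\,d\mu\le\gamma EZ$ *for all $t>0$;*

(ii) $\mu(Z^*>\lambda)\le\gamma EZ/\lambda$ *for all $\lambda>0$;*

(iii) $A_t|m(X)-m(x)|(x)\to0$ *as $t\downarrow0$, for almost all $x(\mu)$.*

*Proof of Lemma 1.* Part (i) uses the cone argument of Stone (1977); see also Devroye and Györfi (1985, p. 260). Fix $z$, and cover $R^d-\{z\}$ by finitely many cones with vertex $z$ and angular diameter less than $\pi/3$. If $x,x'$ lie in one cone and $0<\|x'-z\|\le\|x-z\|$, then $\|x'-x\|<\|x-z\|$. If also $\chi_t(x,z)>0$, these points $x'$ have total mass at most $t$. Hence $\{x:\chi_t(x,z)>0\}$ has mass at most $t$ in each cone. Since $\chi_t(z,z)\mu\{z\}\le t$, we get $\int\chi_t(x,z)\mu(dx)\le\gamma t$, and (i) follows.

For $t<1$, let $s_t=\min\{s:F_x(s)\ge t\}$. Up to a $\mu$-null set, $\chi_t(x,\cdot)$ is a convex combination of the indicators of the open and closed balls of radius $s_t$ about $x$. Thus $A_tZ(x)$ is at most the supremum of the averages of $E(Z|X=\cdot)$ over closed balls about $x$ of radius at most $s_t$. Also, $s_t\to0$ as $t\downarrow0$ on the support of $\mu$, and $A_tZ\le EZ$ for $t\ge1$. Parts (ii) and (iii) now follow from the weak type maximal inequality and the differentiation theorem for centered balls. These hold for every finite Borel measure on $R^d$ (Mattila, 1995, Chap. 2).

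In the next two lemmas we fix $x$ and $j$, and put

$$N=2^{j+1},\qquad U_i=u_x(X_i,i/N),\qquad \zeta_i=\max(1,\lceil NU_i/8\rceil),\qquad 1\le i\le N.$$

The number $\zeta_i$ depends on the data through $X_i$ alone. It will stand in for all the ranks $R_{ni}$, $n\in B_j$. We write $Z_i$ for the value of $Z$ at $(X_i,Y_i)$, and $I$ for an indicator.

**Lemma 2.** *(Ranks within a block.) Almost surely, the $U_i$ are distinct and have the same order as the ranks. Moreover,*

$$\sum_{i\le N}E(Z_iI_{[U_i\le t]})\le NtA_tZ(x),\qquad \sum_{i\le N}P(U_i\le t)\ge N\min(t,1)-1. \tag{3}$$

*If $a_k$ and $h(k,y)$ are nonincreasing in $k$ with limit zero, then*

$$\sum_{i\le N}E(a_{\zeta_i}Z_i)\le8Z^*(x)\sum_ka_k, \tag{4}$$

$$\int\sum_{i\le N}Eh(\zeta_i,Y_i)\,\mu(dx)\le8\gamma\sum_kEh(k,Y). \tag{5}$$

*Finally, for each $k\ge1$,*

$$P(R_{ni}\le k<\zeta_i\text{ for some }n\in B_j,\ i\le n)\le e^{-k/4}, \tag{6}$$

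*and for each $i\le N$,*

$$P(R_{ni}<\zeta_i\text{ for some }n\in B_j,\ n\ge i\mid X_i,Y_i)\le e^{-(\zeta_i-1)/4}. \tag{7}$$

*Proof of Lemma 2.* Almost surely, equal distances occur only at atoms of $F_x$, where $u_x$ is strictly increasing in $\theta$, and unequal distances have unequal values of $F_x$. This proves the first assertion.

The number of $i\le N$ with $u_x(z,i/N)\le t$ is $\lfloor N\chi_t(x,z)\rfloor$, which gives (3). Since $\zeta_i\le k$ means $U_i\le8k/N$, we have $\sum_iE(Z_iI_{[\zeta_i\le k]})\le8kA_{8k/N}Z(x)$. Summation by parts yields (4) and, with Lemma 1(i), also (5).

No $\zeta_i$ exceeds $k$ when $8k\ge N$, so assume $8k<N$. If $R_{ni}\le k<\zeta_i$ with $n\in B_j$, then fewer than $k$ indices $l\le N/2$ have $\zeta_l\le k$. The probabilities $P(\zeta_l\le k)$ are nonincreasing in $l$. By (3), the number of such indices therefore has mean at least $4k-1/2$, and mean at least $2k$ if one index is omitted. By Chernoff's bound, either count is below $k$ with probability at most $e^{-k/4}$. This proves (6). For (7), omit $i$ and take $k=\zeta_i-1$.

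**Lemma 3.** *(An exponential inequality over a block.) Let $(X,Y)\in\mathscr A_e$, and let*

$$S_{nk}=\sum_{i\le n:\,R_{ni}\le k}(Y_i-m(x)).$$

*For almost all $x(\mu)$ and every $\varepsilon>0$, there are $\delta,c,C>0$ such that*

$$P\Big(\max_{n\in B_j}|S_{nk}|>\varepsilon k\Big)\le Ce^{-ck},\qquad\text{all } j,\ 1\le k\le\delta2^j.$$

*Proof of Lemma 3.* Let $Ee^{s|Y|}<\infty$. Take $x$ such that Lemma 1(iii) holds and $(e^{s|Y|})^*(x)<\infty$. Put $\xi=Y-m(x)$, and choose a finite $K\ge1$ with $(\xi^2e^{s|\xi|/2})^*(x)\le K$.

Let $\delta\le1/4$, $t=8k/N\le4\delta$, and $t_l=lt/L$ for $0\le l\le L$. The integer $L$ is chosen below. By enlarging $C$ we may assume $k\ge L$.

Outside the event in (6), each $S_{nk}$, $n\in B_j$, equals $\sum_{i\le n}\xi_iI_{[U_i\le u]}$ for some $u\le t$. If $t_l\le u\le t_{l+1}$, then $\pm S_{nk}\le\sum_{i\le n}\eta_i$, where

$$\eta_i=\pm\xi_iI_{[U_i\le t_l]}+|\xi_i|I_{[t_l<U_i\le t_{l+1}]}.$$

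Fix $l$ and the sign. By (3) and the Cauchy–Schwarz inequality,

$$\sum_{i\le N}|E\eta_i|\le8kA_t|m(X)-m(x)|(x)+(8kK)^{1/2}(9k/L)^{1/2}.$$

This is at most $\varepsilon k/2$ when $\delta$ is small and $L$ is large. For $0<\lambda\le s/2$ and $n\le N$, the inequality $e^z\le1+z+z^2e^{|z|}$ and (3) give

$$\prod_{i\le n}Ee^{\lambda\eta_i}\le\exp(\lambda\varepsilon k/2+8kK\lambda^2).$$

Take $\lambda=\min(s/2,\varepsilon/(32K))$. Doob's inequality for the martingale $\prod_{i\le n}(e^{\lambda\eta_i}/Ee^{\lambda\eta_i})$ shows that

$$P\Big(\max_{n\le N}\sum_{i\le n}\eta_i>\varepsilon k\Big)\le e^{-\lambda\varepsilon k/4}.$$

Sum over the $2L$ choices of $l$ and the sign, and add (6).

**Lemma 4.** (i) *If $T$ is a finite sum of independent $[0,\delta]$-valued random variables, then $P(T\ge a)\le(eET/a)^{a/\delta}$ for all $a>0$.*

(ii) *Let $0\le T_j\le t_j$ and $ET_j\ge at_j$, where $a>0$ and the $t_j$ are finite constants. Then $P(T_j\ge at_j/2)\ge a/2$. If $\sum t_j=\infty$, then $P(\sum T_j=\infty)\ge a/2$.*

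*Proof of Lemma 4.* For (i), we may assume $0<ET<a$. Use $Ee^{\lambda T/\delta}\le\exp((e^\lambda-1)ET/\delta)$ with $e^\lambda=a/ET$.

The first claim of (ii) follows from $ET_j\le at_j/2+t_jP(T_j\ge at_j/2)$, as in Lemma 2 of Devroye (1982). Applied to partial sums, it shows that with probability at least $a/2$, $\sum_{j\le J}T_j\ge(a/2)\sum_{j\le J}t_j$ for infinitely many $J$.

**Lemma 5.** *(Large responses.) Let the weights be arbitrary, let $X$ be uniform on $[0,1]$, and let $Y\ge0$ be independent of $X$. Fix $x$. If $E\sum^*r_n(Y)=\infty$, then $P(m_n(x)\ge1\text{ infinitely often})>0$. If $E\sum_nr_n(Y)=\infty$, then $\sum_nP(m_n(x)\ge1)=\infty$.*

*Proof of Lemma 5.* For $j\ge1$, let $n_j(y)$ be the first $n\in B_j$ that maximizes $r_n(y)$, and put $t_j=E\max_{n\in B_j}r_n(Y)$. For $2^{j-1}<i\le2^j$, let $D_i$ be the event that $v_{n,R_{ni}}Y_i\ge1$ for $n=n_j(Y_i)$. On $D_i$, $m_n(x)\ge1$ for this $n$.

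Given $X_1,X_2,\ldots$, the $D_i$ are independent. Let $T_j$ be the sum of their conditional probabilities over $2^{j-1}<i\le2^j$. For fixed $y$ and $n$, at most $r_n(y)$ indices satisfy $v_{n,R_{ni}}y\ge1$, so $T_j\le t_j$. Each $R_{ni}$ is uniform on $\{1,\ldots,n\}$, so $ET_j\ge t_j/4$. Lemma 4(ii) and the second Borel–Cantelli lemma prove the first claim.

The second claim follows from

$$P(m_n(x)\ge1)\ge1-\prod_i\big(1-P(v_{ni}Y\ge1)\big)\ge1-e^{-Er_n(Y)}.$$

The last two lemmas are needed only for the counterexample.

**Lemma 6.** *(A planar arrangement.) Let each of the items $1,\ldots,L$ be either a "viewer" or a "site", and attach an integer $\sigma(l)$ to each site $l$. Call $l$ visible from the viewer $i$ if $l\ge i$ and, when $l$ is a site, $\sigma(l)\le i$. There are distinct points $z_1,\ldots,z_L\in R^2$ with the following property. For each viewer $i$, the distances $\|z_l-z_i\|$ to the visible items increase strictly with $l$, and are strictly smaller than the distances to all other items.*

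*Proof of Lemma 6.* Take $z_l=\varepsilon^l(1,l)$ for a viewer and $z_l=\varepsilon^l(\frac12-\sigma(l),1)$ for a site. For a viewer $i$ and $l>i$, as $\varepsilon\downarrow0$,

$$\|z_l-z_i\|^2-\|z_i\|^2=-2\varepsilon^{i+l}(a_{il}+O(\varepsilon)).$$

Here $a_{il}=1+il$ if $l$ is a viewer, and $a_{il}=i-\sigma(l)+\frac12$ if $l$ is a site. Thus $a_{il}>0$ for visible items and $a_{il}<0$ for the others. For $l<i$, the left-hand side is positive when $\varepsilon$ is small. Every sufficiently small $\varepsilon$ therefore works.

A subset $S$ of a finite set of points is called *initial for $x$* if each point of $S$ is strictly closer to $x$ than each of the remaining points. Write $H_q=1+\frac12+\cdots+\frac1q$ and $H_0=0$.

**Lemma 7.** *Let $Q,K\ge2$ be integers. Put $b=2Q^2$, $R=b^Q$, and $k_r=K^r$ for $1\le r\le R$. There exist a finitely supported measure $\nu$ on $R^2$ with rational masses and total mass $|\nu|>0$, a function $f\ge0$, a subset $G$ of the support, and positive numbers $\tau_1,\ldots,\tau_Q$ with $\tau_{q-1}\le\tau_q/2$, such that*

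$$\int f\,d\nu\le|\nu|/H_Q,\qquad\nu(G)\ge|\nu|/6.$$

*Moreover, for each $x\in G$ there are $q\in\{1,\ldots,Q\}$, $T\subseteq\{1,\ldots,R\}$, and sets $S_r$, $r\in T$, initial for $x$, with*

$$\nu(S_r)\le2k_r\tau_q,\qquad\sum_{r\in T}\min\big(\tau_q,\nu(S_r\cap[f=k_r])\big)\ge q\tau_q/4. \tag{8}$$

*Proof of Lemma 7.* Let $\tau_Q=1$ and $\tau_{q-1}=\tau_q/(Q!\,bk_R)$. A point has *type* $r$ if $f=k_r$ there. The *load* of a set is the integral of $f$ over it.

Divide $\{1,\ldots,R\}$ into consecutive intervals of length $b^q$. For each such interval $T$ we build, by induction on $q$, a *cluster of order $q$*. If its load is $\Lambda$, it will have these properties:

- The load is shared equally by the types in $T$. The points with a type thus have total mass at most $\Lambda$.
- All other points are viewers of orders $1,\ldots,q$, at which $f=0$. The viewers of order $q'$ have total mass $\Lambda/q'$.

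In particular, its mass lies between $\Lambda H_q$ and $\Lambda(1+H_q)$. For $q\ge1$ we will have $\Lambda=q\tau_q\max_{r\in T}k_r$.

A cluster of order 0 is a single point of the given type, with any rational mass. For $q\ge1$, split $T$ into consecutive intervals $T_1,\ldots,T_b$ of equal length. Let $k_c^-$ and $k_c^+$ be the least and greatest $k_r$ with $r\in T_c$. List $k_b^+$ viewers of order $q$, each of mass $\tau_q$. For $k$ dividing $k_b^+$, this list splits into consecutive *$k$-runs* of $k$ viewers.

After each $k_c^-$-run insert a site of *class* $c$. Sites in the same gap are listed by increasing class. For such a site $l$, let $\sigma(l)$ be the position in the full list of the first viewer of the enclosing $k_c^+$-run. Place the items in the plane by Lemma 6.

Replace each site of class $c$ by copies of the cluster of order $q-1$ for $T_c$, with total load $q\tau_qk_c^-/b$. For $q\ge2$, one copy has load $(q-1)\tau_{q-1}k_c^+$, so the number of copies is an integer. Put the copies so near the site that the strict inequalities of Lemma 6 persist. Shrink each copy by a similarity until its diameter is less than its distance to all other points. Initial sets within a copy then stay initial. The new load is $q\tau_qk_b^+$, and both properties hold.

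Let $x$ be a viewer of order $q$, and let $r\in T_c$. Let $S_r$ consist of everything visible from $x$, up to and including the site of class $c$ at the end of the $k_r$-run of $x$. This set is initial for $x$. It contains at most $k_r$ viewers of order $q$, and no site of class greater than $c$. Its sites of class $c$ have load at most $q\tau_qk_r/b$. For $c'<c$, only the sites in the $k_{c'}^+$-run of $x$ are visible, and their load is at most $q\tau_qk_{c'}^+/b$. Since $\sum_{c'<c}k_{c'}^+\le k_r$ and $1+H_{q-1}\le q$,

$$\nu(S_r)\le k_r\tau_q+2q^2\tau_qk_r/b\le2k_r\tau_q.$$

Let $\varphi_r(x)$ be the fraction of the $k_r$-run of $x$ that lies at or after $x$. Then $S_r$ contains at least $\varphi_r(x)k_r/k_c^-$ sites of class $c$. Each carries mass $qb^{-q}\tau_qk_c^-/k_r$ of type $r$. Since $qb^{-q}\le1$, the $r$-th term of the sum in (8) is at least $\varphi_r(x)qb^{-q}\tau_q$.

The quantity $b^{-q}\sum_{r\in T}\varphi_r(x)$ lies in $[0,1]$, and its average over the viewers of order $q$ is at least $1/2$. It is therefore at least $1/4$ for at least a third of them, and these viewers satisfy (8).

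Take for $\nu$ the cluster of order $Q$, and for $G$ the set of all such viewers, of all orders. Then $\Lambda\le|\nu|/H_Q$ and $\nu(G)\ge\Lambda H_Q/3\ge|\nu|/6$.

## 3. Main Results

For $0<\varepsilon<1$, let $\kappa_n(\varepsilon)$ be the least number of the weights $v_{n1},\ldots,v_{nn}$ needed to reach a sum of at least $\varepsilon$. The theorems refer to the following conditions:

$$\sum_{i>\varepsilon n}v_{ni}\to0\quad\text{as }n\to\infty,\text{ all }\varepsilon>0; \tag{9}$$

$$\sum\nolimits^*\exp(-\kappa_n(\varepsilon))<\infty,\quad\text{all }\varepsilon\in(0,1); \tag{10}$$

$$\sum\nolimits^*\exp\big(-\varepsilon/\max_iv_{ni}\big)<\infty,\quad\text{all }\varepsilon>0; \tag{11}$$

$$\sum\nolimits^*r_n(y)\le Cy^p,\quad\text{some }C<\infty,\text{ all }y>0. \tag{12}$$

**Theorem 1.** *Let the weights be monotone. The nearest neighbor estimate is spc*

(a) *on $\mathscr A_\infty$ if and only if* (9) *and* (10) *hold;*

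(b) *on $\mathscr A_e$ if and only if* (9) *and* (11) *hold;*

(c) *on $\mathscr A_p$, $1<p<\infty$, if and only if* (9) *and* (12) *hold.*

*The necessity holds for arbitrary probability weights, and in* (c) *also for $p=1$.*

**Theorem 2.** *Theorem 1 remains true when spc is replaced by cpc and $\sum^*$ by $\sum_n$. No estimate* (1) *is cpc on $\mathscr A_p$ with $p\le2$.*

**Theorem 3.** *Let the weights be monotone, and assume that either*

$$\sup_j\sum_i\max_{n\in B_j}v_{ni}<\infty, \tag{13}$$

*or, for some numbers $h_n\ge1$ and some bounded, nonincreasing, integrable $\psi$ on $[0,\infty)$,*

$$v_{ni}\le h_n^{-1}\psi(i/h_n),\quad\text{all }n,i. \tag{14}$$

*Then the estimate is spc on $\mathscr A_1$ if and only if* (9) *holds and* (12) *holds with $p=1$.*

**Theorem 4.** *There are monotone weights that satisfy* (9) *and* (12) *with $p=1$, and a vector $(X,Y)$ in $R^2\times[0,\infty)$ with $EY<\infty$, such that*

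$$P\big(\limsup_n m_n(x)=\infty\big)>0,\quad\text{almost all }x(\mu).$$

*Remark 1. (The $k_n$-nearest neighbor estimate.)* Suppose that the first $k_n$ neighbors receive equal weight and the others none. Then (14) holds, (9) means $k_n/n\to0$, $\kappa_n(\varepsilon)=\lceil\varepsilon k_n\rceil$, and $r_n(y)=k_nI_{[k_n\le y]}$. Let $J_a$ be the number of blocks that contain an $n$ with $2^a\le k_n<2^{a+1}$. Then

$$2^aJ_a\le\sum\nolimits^*r_n(2^{a+1}),\qquad\sum\nolimits^*r_n(y)\le\sum_{2^a\le y}2^{a+1}J_a.$$

Thus each property below holds if and only if $k_n/n\to0$ and the condition in its row is met.

| Property | Arbitrary $k_n$ | Nondecreasing $k_n$ |
|---|---|---|
| spc on $\mathscr A_\infty$ or $\mathscr A_e$ | $\sum^*e^{-\varepsilon k_n}<\infty$, all $\varepsilon>0$ | $k_n/\log\log n\to\infty$ |
| spc on $\mathscr A_p$, $1<p<\infty$ | $\sup_a2^{-a(p-1)}J_a<\infty$ | $\liminf k_n/(\log n)^{1/(p-1)}>0$ |
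| spc on $\mathscr A_1$ | $\sup_aJ_a<\infty$ | $k_{cn}\ge2k_n$, some integer $c$, all $n$ |

The conditions in the last column clearly imply those in the middle one. For the converse in the first row, the terms of a convergent series with decreasing terms are $o(1/j)$. In the second row, use $\log_2n\le\sum_{2^a\le k_n}J_a$. In the third, $k_{2^Ln}<2k_n$ forces $L+1\le2\sup_aJ_a$.

### Proof of Theorems 1, 2 and 3

**The sufficiency.** Partition the positive integers into *groups* $g$, each contained in one block. The symbols $j$, $N$ and $\zeta_i$ refer to the block of the group at hand. Put

$$w_{gk}=\max_{n\in g}v_{nk},\qquad r_g(y)=\max_{n\in g}r_n(y),\qquad d_{nk}=v_{nk}-v_{n,k+1}.$$

By monotonicity, $r_g(y)=\#\{k:yw_{gk}\ge1\}$, $d_{nk}\ge0$, and $\sum_kkd_{nk}=1$.

Assume (9) and the appropriate one of (10)–(12), with $\sum^*$ read as $\sum_g\max_{n\in g}$. When $p=1$, assume also that

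$$W=\sup_g\sum_kw_{gk}<\infty. \tag{15}$$

We show in Steps 1–3 that, for almost all $x(\mu)$ and all $\varepsilon>0$,

$$\sum_gP\Big(\max_{n\in g}|m_n(x)-m(x)|>\varepsilon\Big)<\infty. \tag{16}$$

This implies almost sure convergence, and it is complete convergence when the groups are singletons. The groups are chosen in Step 4. Events indexed by $g$ are called *negligible* if their probabilities are summable.

*Step 1. The classes $\mathscr A_\infty$ and $\mathscr A_e$.* Fix $\varepsilon\in(0,1)$. Put $\ell_g=\min_{n\in g}\kappa_n(\varepsilon)-1$ for $\mathscr A_\infty$, and $\ell_g=\lfloor\varepsilon/w_{g1}\rfloor$ for $\mathscr A_e$. In both cases

$$\sum_ge^{-c\ell_g}<\infty,\quad\text{all }c>0. \tag{17}$$

For $\mathscr A_e$ this is (11). For $\mathscr A_\infty$, splitting a set of weights into $L$ parts of nearly equal size shows that $\kappa_n(\varepsilon/L)\le\lceil\kappa_n(\varepsilon)/L\rceil$, so (17) follows from (10).

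We have $m_n(x)-m(x)=\sum_{k\le n}d_{nk}S_{nk}$. Take $\delta$ from Lemma 3, and bound $\sum d_{nk}|S_{nk}|$ over three ranges that together cover all $k$.

The range $\ell_g<k\le\delta2^j$ contributes at most $\varepsilon$ for all $n\in g$, outside negligible events. This follows from Lemma 3 and (17).

The range $k\le\ell_g$ contributes at most

$$\sum_{i:\,R_{ni}\le\ell_g}v_{n,R_{ni}}|Y_i-m(x)|.$$

For $\mathscr A_\infty$, the weights here sum to less than $\varepsilon$, so this is at most $2\varepsilon\|Y\|_\infty$. For $\mathscr A_e$, condition (9) gives $nv_{n1}\to\infty$, so $\ell_g=o(2^j)$. Apply Lemma 3 to $|Y|$ with $k=\ell_g$. Outside negligible events, the sum is at most

$$w_{g1}\ell_g\big(E(|Y|\mid X=x)+1+|m(x)|\big)\le C(x)\varepsilon,$$

where $C(x)$ does not depend on $\varepsilon$.

The range $k\ge k_0=\lfloor\delta2^j\rfloor+1$ contributes at most $v_{nk_0}\sum_{i\le N}|Y_i-m(x)|$. By monotonicity and (9),

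$$Nv_{nk_0}\le\frac4\delta\sum_{i>\delta n/4}v_{ni}\to0.$$

The probability that $N^{-1}\sum_{i\le N}|Y_i-m(x)|$ exceeds its mean by 1 is exponentially small in $N$. A block has fewer than $N$ groups, so these events are negligible. Since $\varepsilon$ was arbitrary, (16) follows.

*Step 2. An upper bound on $\mathscr A_p$.* Let $Y\ge0$ and $EY^p<\infty$. Put $K=8e^2$ if $p>1$ and $K=8W$ if $p=1$. We claim that, for each $\varepsilon>0$ and almost all $x(\mu)$,

$$\sum_gP\Big(\max_{n\in g}m_n(x)>KY^*(x)+3\varepsilon\Big)<\infty. \tag{18}$$

By Lemma 1(ii), we may assume that $Y^*(x)$ and $(Y^p)^*(x)$ are finite. By (12), at most $Cy^p$ groups have $w_{g1}\ge1/y$. With the new choice $\ell_g=\lceil w_{g1}^{-1/2}\rceil$, it follows that

$$\sum_g\ell_g^{-2(p+1)}\le\sum_gw_{g1}^{p+1}<\infty. \tag{19}$$

Let $\beta=\min(1,(p-1)/2)$ if $p>1$, and $\beta=1$ if $p=1$. Choose $\delta\in(0,1]$ with $\beta\varepsilon/\delta\ge2(p+1)$. We first discard two families of events.

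The first consists of the events that $\zeta_i>\max(R_{ni},\ell_g)$ for some $n\in g$ and $i\le n$. By (6), such an event has probability at most $\sum_{k\ge\ell_g}e^{-k/4}$. This is summable by (19).

The second consists of the events $D_g$ that $v_{n,R_{ni}}Y_i\ge\delta$ for some $n\in g$ and $i\le n$. Such a pair has $R_{ni}\le r_g(Y_i/\delta)$. Hence either $\zeta_i\le r_g(Y_i/\delta)$, or both $R_{ni}<\zeta_i$ and $r_g(Y_i/\delta)\ge1$. By (7), $P(D_g)\le\sum_iEh(\zeta_i,Y_i)$, where

$$h(k,y)=I_{[k\le r_g(y/\delta)]}+e^{-(k-1)/4}I_{[r_g(y/\delta)\ge1]}.$$

Since $\sum_kh(k,y)\le6r_g(y/\delta)$, (5) and (12) give

$$\int\sum_gP(D_g)\,\mu(dx)\le48\gamma C\delta^{-p}EY^p<\infty.$$

So the $D_g$ are negligible for almost all $x$.

Outside these two families, every term of (1) is less than $\delta$, and $R_{ni}\ge\zeta_i$ whenever $\zeta_i>\ell_g$. Therefore, for all $n\in g$,

$$m_n(x)\le\sum_{i\le N:\,\zeta_i\le\ell_g}\min(\delta,w_{g1}Y_i)+\sum_{i\le N:\,\zeta_i>\ell_g}\min(\delta,v_{n,\zeta_i}Y_i). \tag{20}$$

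By (4), the first sum has mean at most $8\ell_gw_{g1}Y^*(x)\le32Y^*(x)/\ell_g$. By Lemma 4(i), (19) and the choice of $\delta$, it exceeds $\varepsilon$ only on negligible events.

Consider the second sum for $p>1$. Since $v_{nk}\le1/k$, its terms with $Y_i>\sqrt{\zeta_i}$ add up to at most

$$T_g=\sum_{i\le N}\min\big(\delta,\,Y_i^p\max(\zeta_i,\ell_g)^{-(p+1)/2}\big).$$

By (4), $ET_g=O(\ell_g^{-(p-1)/2})$. As before, the events $[T_g>\varepsilon]$ are negligible. The remaining terms add up to at most

$$\sum_{k>\ell_g}d_{nk}V_{gk},\qquad V_{gk}=\sum_{i\le N}Y_iI_{[\zeta_i\le k,\ Y_i\le\sqrt k]}.$$

Here $EV_{gk}\le8kY^*(x)$, so Lemma 4(i) gives

$$P\big(V_{gk}\ge k(8e^2Y^*(x)+\varepsilon)\big)\le e^{-\varepsilon\sqrt k}.$$

By (19), these bounds are summable over all $g$ and $k>\ell_g$. Since $\sum_kkd_{nk}=1$, this proves (18) for $p>1$.

For $p=1$, the second sum in (20) is at most $T'_g=\sum_{i\le N}\min(1,w_{g,\zeta_i}Y_i)$. By (4) and (15), $ET'_g\le8WY^*(x)$. By (12),

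$$\sum_{g,k}\min(1,w_{gk}y)^2=\int_0^12s\sum_gr_g(y/s)\,ds\le2Cy.$$

Independence and (5) now yield $\int\sum_g\operatorname{Var}(T'_g)\,\mu(dx)\le16\gamma C\,EY$. Thus the variances are summable for almost all $x$, and Chebyshev's inequality completes the proof of (18).

*Step 3. Truncation.* Let $(X,Y)\in\mathscr A_p$. Since (19) implies (11), Step 1 gives (16) for the responses $YI_{[|Y|\le L]}$, $L=1,2,\ldots$.

Let $Z^{(L)}=|Y|I_{[|Y|>L]}$. Truncation changes $m_n(x)$ by at most the estimate computed from $Z^{(L)}$, to which (18) applies. It changes $m(x)$ by at most $E(Z^{(L)}|X=x)$. As $L\to\infty$, both $E(Z^{(L)}|X=x)$ and $(Z^{(L)})^*(x)$ decrease to 0 for almost all $x$, the latter by Lemma 1(ii). Using rational $\varepsilon$ and large $L$, we obtain (16).

*Step 4. The choice of the groups.* For Theorem 1, and for Theorem 3 under (13), the groups are the blocks. For Theorem 2 they are singletons.

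Under (14), use the nonempty sets $g(j,a)=\{n\in B_j:2^a\le h_n<2^{a+1}\}$, $a\ge0$. For such a group, $w_{gk}\le2^{-a}\psi(k2^{-a-1})$. Hence (15) holds with $W\le2\int\psi$. It remains to verify (12) for these groups.

Choose $b\ge1$ with $\int_{b-1}^\infty\psi\le1/2$. The weights with $i\le bh_n$ then sum to at least $1/2$. Those among them that are less than $1/(4bh_n)$ sum to at most $1/4$. No weight exceeds $\psi(0)/h_n$, so

$$r_n(4bh_n)\ge h_n/(4\psi(0)).$$

Apply (12) for the blocks, with $p=1$ and $y=8b2^a$. It shows that for each $a$, at most $J=32bC\psi(0)$ of the sets $g(j,a)$ are nonempty. With $\lambda$ denoting Lebesgue measure, we conclude that

$$\sum_gr_g(y)\le J\sum_{a\ge0}2^{a+1}\lambda\{u:y\psi(u)\ge2^a\}\le4Jy\int\psi.$$

**The necessity.** The weights are now arbitrary. For cpc, read $\sum^*$ as $\sum_n$.

For (9), let $0<\varepsilon<1$, $P(X=0)=\varepsilon/2=1-P(X=1)$, and $Y=X$. Then $m(0)=0$, while $m_n(0)\ge\sum_{i>\varepsilon n}v_{ni}$ with probability tending to 1.

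In the other examples, $X$ is uniform on $[0,1]$ and $Y$ is independent of $X$.

If (12) fails, there are $y_l\ge1$ with $\sum^*r_n(y_l)\ge2^ly_l^p$, $l\ge1$. Let the distribution of $Y$ put mass $2^{-l-1}y_l^{-p}$ at $y_l$ for each $l$, and the rest at 0. Then $EY\le EY^p=1/2$ and $E\sum^*r_n(Y)=\infty$. Lemma 5 rules out consistency.

If (11) fails for some $\varepsilon$, let $Y\ge0$ have $P(Y\ge y)=\theta e^{-\varepsilon y}$ for $y>0$, where $\theta=\min(1,\varepsilon)/2$. Then $(X,Y)\in\mathscr A_e$, $EY\le1/2$, and $Er_n(Y)\ge\theta\exp(-\varepsilon/\max_iv_{ni})$. Lemma 5 applies again.

If (10) fails for some $\varepsilon$, let $Y=\pm1$ with equal probabilities. Suppose that a set of at most $\kappa$ observations, determined by the $X_i$, has total weight $w$. Whatever the other responses are, one of the two constant sign patterns on this set gives $|m_n(x)|\ge w$. This pattern has conditional probability at least $2^{-\kappa}$. In particular, $P(|m_n(x)|\ge\varepsilon)\ge2^{-\kappa_n(\varepsilon)}$, which settles cpc.

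For spc, let $n_j$ minimize $\kappa_n(\varepsilon)$ over $B_j$, $j\ge1$. Choose $\kappa_{n_j}(\varepsilon)$ ranks of total weight $\omega_j\ge\varepsilon$. Let $W_j$ be the part of this weight that goes to indices in $(2^{j-1},2^j]$. Then $W_j\le\omega_j$ and $EW_j\ge\omega_j/4$, so $P(W_j\ge\varepsilon/8)\ge1/8$ by Lemma 4(ii). Put

$$T_j=2^{-\kappa_{n_j}(\varepsilon)}I_{[W_j\ge\varepsilon/8]}.$$

By Lemma 4(ii) again, $\sum T_j=\infty$ with positive probability, along either the even or the odd $j$. Let $\mathscr F_j$ be generated by all the $X_i$ and by the $Y_i$ with $i\le2^{j+1}$. The event $[|m_{n_j}(x)|\ge\varepsilon/8]$ belongs to $\mathscr F_j$. By the sign argument, its conditional probability given $\mathscr F_{j-2}$ is at least $T_j$. Lévy's conditional Borel–Cantelli lemma shows that it occurs infinitely often with positive probability. Since $m=0$, the estimate is not spc.

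Finally, suppose that an estimate is cpc on $\mathscr A_p$ with $p\le2$. It is then cpc on $\mathscr A_2$, so (9) holds and $\sum_nr_n(y)\le Cy^2$. Hence the $l$-th largest entry of the whole array is at most $(C/l)^{1/2}$. There are at most $\varepsilon M^2$ entries with $n\le M$ and $i\le\varepsilon n$, so their sum is at most $2(C\varepsilon)^{1/2}M$. By (9), this sum is $(1+o(1))M$, which is impossible for small $\varepsilon$.

### Proof of Theorem 4

*The distribution.* For $s=1,2,\ldots$, apply Lemma 7 with parameters $Q_s,K_s$ such that

$$H_{Q_s}\ge s^3,\qquad K_s\ge Q_s,\qquad K_s\ge\sum_{t<s}Q_tK_t^{R_t}.$$

We omit the subscript $s$ when the stage is fixed.

Start with one closed disc of mass 1. At stage $s$, multiply $\nu$ and the $\tau_q$ by a small rational constant, so that the mass of each existing disc is an integer multiple of $|\nu|$. Define $j(s,q)$ by

$$1/8<2^{j(s,q)+1}\tau_q\le1/4,\qquad1\le q\le Q.$$

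These integers are distinct. Take the constant so small that they exceed those of all earlier stages and satisfy $2^{j(s,q)}\ge k_R^2$.

Inside each existing disc, place as many copies of $\nu$ as its mass requires. Shrink each copy until its diameter is less than its distance to the others. Then replace each point by a closed disc of the same mass and radius at most $2^{-s}$. Take these discs disjoint, inside the old ones, and so small that the strict inequalities defining the initial sets in (8) hold for all their points.

The nested discs determine a probability measure $\mu$. The function $f$ and the set $G$ become a function $f_s$, constant on the discs of stage $s$, and a union $G_s$ of such discs. Property (8) holds for $\mu$ at each $x\in G_s$. Every disc of stage $s-1$ has at least a sixth of its mass in $G_s$. Hence almost every $x$ lies in infinitely many $G_s$.

Let $X$ have distribution $\mu$, and let $Y=\sum_ssf_s(X)$. Then $EY\le\sum_ss^{-2}<\infty$.

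*The weights.* Write $M_{n,k}$ for the $k$-nearest neighbor estimate based on $n$ observations. For $n\in B_{j(s,q)}$, put

$$m_n=\frac1q\sum_{r\in I_n}M_{n,k_r},$$

where $I_n$ runs through all $q$-element subsets of $\{1,\ldots,R\}$, with repetitions. This is possible because the block has at least $2^R$ elements. In all other blocks, put $m_n=M_{n,\lceil\sqrt n\rceil}$. The weights are monotone and vanish beyond $\lceil\sqrt n\rceil$, so (9) holds.

The blocks of the second kind contribute $O(y)$ to $\sum^*r_n(y)$. In $B_{j(s,q)}$, the weights vanish beyond $k_R$, and $v_{ni}\le2/(qk_r)$ for the least $r$ with $k_r\ge i$. Thus

$$r_n(y)\le\max\{k_r:qk_r\le2y\},$$

an empty maximum being 0. Stage $s$ therefore contributes nothing if $2y<K_s$, and it never contributes more than $Q_sK_s^{R_s}$.

If $2y\ge K_s$, let $k$ be the largest $k_r\le2y$. The values $q\le2y/k$ contribute at most $k$ each, and the others at most $k/K$ each. Since $K\ge Q$, stage $s$ contributes at most $4y$. For $K_s\le2y<K_{s+1}$, all stages together thus contribute at most $4y+K_s\le6y$. So (12) holds with $p=1$.

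*The divergence.* Let $x\in G_s$. Take $q,T,S_r$ from (8), and put $j=j(s,q)$ and $N=2^{j+1}$. The number of $X_1,\ldots,X_N$ in $S_r$ is binomial with mean at most $k_r/2$. By Chebyshev's inequality, it exceeds $k_r$ with probability at most $2/k_r$. Hence, with probability at least $1-4/K_s$,

$$\#\{i\le N:X_i\in S_r\}\le k_r,\quad\text{all }r\in T. \tag{21}$$

Say that $r\in T$ is *hit* if one of $X_1,\ldots,X_{N/2}$ lies in $S_r\cap[f_s=k_r]$, and let $V$ be the number of hits. If $\pi_r$ is the $r$-th term of the sum in (8), then $r$ is hit with probability at least $1-e^{-N\pi_r/2}\ge N\pi_r/4$. Thus $EV\ge q/128$.

The sets $S_r\cap[f_s=k_r]$ are disjoint, so the hits are negatively correlated and $EV^2\le EV+(EV)^2$. The Paley–Zygmund inequality gives

$$P(V\ge q/256)\ge\frac{EV}{4(1+EV)}\ge\frac1{516}.$$

Suppose that (21) holds and $r$ is hit. Since $S_r$ is initial for $x$, for every $n\in B_j$ one of the $k_r$ nearest neighbors of $x$ has a response of at least $sk_r$. Hence $M_{n,k_r}(x)\ge s$. Some $I_n$ with $n\in B_j$ contains $\min(q,V)$ indices that are hit. Therefore

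$$P\Big(\max_{n\in B_j}m_n(x)\ge\frac s{256}\Big)\ge\frac1{516}-\frac4{K_s}.$$

For almost all $x$ this holds for infinitely many $s$. By Fatou's lemma, $\limsup_nm_n(x)=\infty$ with probability at least $1/516$.

*Remark 2. (Related work.)* The condition $\max_iv_{ni}\log\log n\to0$ implies (11). Theorem 1(b) therefore contains the sufficiency part of Theorem 3 of Devroye (1982), and extends it from bounded responses to $\mathscr A_e$. It also removes three of his hypotheses: the monotonicity of $\max_iv_{ni}$ in $n$, its dominated variation, and the requirement that, for some $\alpha$, the total weight beyond rank $\alpha/\max_iv_{ni}$ tend to 0.

Without the last hypothesis, the $\log\log n$ condition is not necessary on $\mathscr A_\infty$. For large $n$, give weight $1/\log\log n$ to the first neighbor and spread the rest evenly over the first $\lceil\sqrt n\rceil$ neighbors. Then (10) holds and (11) fails. This estimate is spc on $\mathscr A_\infty$ but not on $\mathscr A_e$. Biau and Devroye (2015, Chap. 11) give a later account of pointwise consistency.

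For unbounded responses, Devroye (1981) proved pointwise convergence in the mean. The earlier distribution-free theorems on almost sure pointwise convergence under a power moment that we know of use a number of neighbors growing like a power of $n$. See Zhao and Bai (1984) for $p>1$, and Walk (2008), the closest predecessor of Theorem 3, for $p=1$. Remark 1 identifies all admissible sequences $k_n$. Mukerjee (1989, 1993) treats heavy-tailed errors under further assumptions on the model. Kozek, Leslie and Schuster (1998) and Algoet and Györfi (1999) prove strong laws for other local averages.

Several devices used above are classical. The counting condition (12) is modeled on that of Jamison, Orey and Pruitt (1965) for weighted averages of i.i.d. variables. Remark 1 is related to the criteria of Asmussen and Kurtz (1980) for complete convergence along subsequences. The separate treatment of large, moderate and small terms goes back to Erdős (1949), and the truncation in Step 3 is standard in work on universal consistency.

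*Remark 3. (Global convergence.)* With their rule for ties, Devroye, Györfi, Krzyżak and Lugosi (1994) showed that $\int|m_n-m|\,d\mu\to0$ almost surely on $\mathscr A_1$ when $k_n/\log n\to\infty$ and $k_n/n\to0$. Pointwise convergence demands more. By Remark 1, $k_n\sim\log^2n$ gives spc on $\mathscr A_p$ if and only if $p\ge3/2$. The recent criteria of Györfi, Pestov, Walk and Weiss (2026) concern the mean integrated squared error, and do not address almost sure pointwise convergence.

*Remark 4. (Cases not covered.)* Our sufficiency proofs need monotone weights. Theorem 2 of Devroye (1982) admits certain nonmonotone weights on $\mathscr A_\infty$, and these lie outside the sufficiency part of our Theorem 2. We have not characterized spc on $\mathscr A_1$ for monotone weights that violate both (13) and (14). Theorem 4 shows that (9) and (12) do not suffice there.
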